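# Communication Complexity of Strongly Convex Optimization: A Proof by Residues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two processors each hold a strongly convex function on $[0,1]^n$ and must minimize the sum to accuracy $\varepsilon$. Tsitsiklis and Luo proved that, under fixed curvature bounds and an $O(\sqrt n)$ bound on the gradients, $O(n\log n\,(\log n+\log(1/\varepsilon)))$ bits of communication suffice. We give a short, self-contained proof. The processors exchange rounded gradient steps modulo a fixed integer, and a single one-line induction gives both convergence and correct decoding. Under the same assumptions, replacing the residues by a greedy coloring recovers the known optimal order $n\log(n/\varepsilon)$.

## I. Introduction

Fix $L>0$ and $M\ge1$, and write $X=[0,1]^n$. Let $\mathcal F$ consist of the continuously differentiable functions $f$ on $X$ such that, for all $x,y\in X$,

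$$L\|x-y\|^2\le\langle f'(x)-f'(y),\,x-y\rangle\le ML\|x-y\|^2,\tag{1.1}$$

$$\|f'(x)\|\le ML\sqrt n.\tag{1.2}$$

The norm is Euclidean. This is the class $\mathcal F_{\mathrm{SC},M,L}$ of Tsitsiklis and Luo (1987). The functions need not be defined outside $X$, and their minima may lie on its boundary.

Processor $P_i$, $i=1,2$, knows only $f_i\in\mathcal F$. A protocol runs for a fixed number $T$ of time steps. At each step, each processor sends one bit, determined by its own function and the bits it has received. At the end, $P_1$ must name a point of $X$ at which $f_1+f_2$ exceeds its minimum by at most $\varepsilon$. We denote by $C(\mathcal F;\varepsilon)$ the least cost $2T$ of a protocol that succeeds on all inputs.

The main theorem of Tsitsiklis and Luo (1987, Proposition 5.2) states that, for fixed $M$ and $L$,

$$C(\mathcal F;\varepsilon)=O\big(n\log n\,(\log n+\log(1/\varepsilon))\big).\tag{1.3}$$

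Our purpose is to simplify its proof. Asymptotic statements refer to $n\ge2$ and $\varepsilon\le1$, while our explicit bounds hold for all $n\ge1$ and $\varepsilon>0$. We write $\log$ for the logarithm to base 2.

The idea is that two integers whose sum is known to be small can be added by exchanging only their last few digits, however large the integers are. The steps of a convergent iteration are small. It is therefore enough to write the gradient projection method so that each step is the sum of two privately known vectors. We do this by storing the iterate *before* it is projected.

### Related Research

Tsitsiklis and Luo use gradient projection with a geometrically shrinking mesh, and we retain both. They encode each gradient relative to the one last transmitted. Their induction carries three estimates, for the objective value, the distance to the optimum, and the step length. A further estimate controls the change in each processor's gradient.

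Magnússon *et al.* (2020) obtain (1.3) from a general theorem on contractive iterations. Theirs is the closest proof to ours. Each processor still maintains a bounded grid centered at its previous transmission, and its next gradient must be shown to fall within that grid. Alistarh and Korhonen (2021) remove the extra factor $\log n$, using the lattice quantizer of Davies *et al.* (2021) and a simultaneous induction on three inequalities.

All three proofs track the individual gradients from stage to stage. The proof below eliminates that part of the argument. It has no stored gradient estimates, no initial exchange to set them up, and no inequality involving $f_1$ or $f_2$ separately. As a result, it needs (1.1)–(1.2) only for the average of the two functions.

The ingredients have earlier sources. Gradient projection is due to Goldstein (1964) and Levitin and Polyak (1966). Working with the unprojected point is the device behind the normal map of Robinson (1992). Decoding a sum from linear encodings of its terms goes back to Körner and Marton (1979). In distributed learning, Bonawitz *et al.* (2019) observe that modular reduction does no harm as long as the sum stays in range. Lu and De Sa (2020) and Davies *et al.* (2021) use residues to transmit a vector to a receiver who holds a nearby one. Coding by graph coloring is due to Witsenhausen (1976). Our contribution is the proof obtained by combining these ideas; the orders of the bounds are not new.

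### Outline

Section II records a lower bound, used only for comparison. Section III contains the entire proof of (1.3). Section IV changes the encoding to obtain $O(n\log(n/\varepsilon))$ for fixed $M$ and $L$. Section V discusses extensions.

## II. A Lower Bound on $C(\mathcal F;\varepsilon)$

The following is the volume argument of Tsitsiklis and Luo, with explicit constants.

**Proposition 2.1.** $C(\mathcal F;\varepsilon)\ge n\log\big(Ln/(8\pi e\varepsilon)\big)$.

*Proof.* Take $f_1(x)=\frac L2\|x\|^2$ and $f_2(x)=\frac L2\|x-w\|^2$, with $w\in X$. Both belong to $\mathcal F$, and their sum is $L\|x-w/2\|^2$ plus a constant. As $f_1$ is fixed, a protocol of cost $2T$ has at most $2^T$ possible outputs. The balls of radius $\rho=\sqrt{\varepsilon/L}$ around them must cover $[0,\frac12]^n$. Each ball has volume at most

$$\int_{\mathbb R^n}e^{(n/2)(1-\|x\|^2/\rho^2)}\,dx=(2\pi e\rho^2/n)^{n/2}.$$

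Hence $2^T(2\pi e\rho^2/n)^{n/2}\ge2^{-n}$, and taking logarithms gives the result. ∎

## III. A Protocol Based on Residues

Let $f=(f_1+f_2)/2$, which belongs to $\mathcal F$, and let $x^*$ minimize $f$ over $X$. For $z\in\mathbb R^n$, let $[z]_+$ be the point of $X$ nearest to $z$, obtained by truncating each component to $[0,1]$. Define

$$G_i(z)=[z]_+-\frac{f_i'([z]_+)}{ML},\qquad G=\frac{G_1+G_2}{2},\qquad z^*=x^*-\frac{f'(x^*)}{ML}.$$

Processor $P_i$ can evaluate $G_i$. We first prove the standard facts about an exact gradient step.

**Lemma 3.1.** *We have $[z^*]_+=x^*$, $\|z^*\|\le2\sqrt n$, and*

$$\|G(z)-z^*\|\le(1-1/M)\,\|z-z^*\|\qquad\text{for all }z\in\mathbb R^n.\tag{3.1}$$

*Proof.* Optimality gives $\langle f'(x^*),y-x^*\rangle\ge0$ for all $y\in X$. Equivalently, $\langle z^*-x^*,y-x^*\rangle\le0$, which says that $[z^*]_+=x^*$. Thus $G(z^*)=z^*$. The bound on $\|z^*\|$ follows from (1.2).

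Truncation does not increase distances, so it remains to show that $x\mapsto x-f'(x)/(ML)$ is $(1-1/M)$-Lipschitz on $X$. For smooth $f$ this holds because, by (1.1), the Jacobian of this map is symmetric with eigenvalues in $[0,1-1/M]$. For general $f$, convolve with a smooth probability density supported within distance $\delta$ of the origin. This preserves (1.1) on $(\delta,1-\delta)^n$. Letting $\delta\to0$ gives the Lipschitz bound in the interior of $X$, and continuity extends it to $X$. ∎

### The Iteration

Let $\alpha=1-1/(2M)$. At stage $k$ we use the mesh $h_k=\alpha^k/M$, and we aim for the accuracy $r_k=2\sqrt n\,\alpha^k$. Starting from $z_0=0$, define

$$a_{i,k}=\operatorname{round}\left(\frac{G_i(z_k)-z_k}{2h_k}\right),\qquad z_{k+1}=z_k+h_k\,(a_{1,k}+a_{2,k}).\tag{3.2}$$

Here each component is rounded to the nearest integer, with ties rounded up.

**Proposition 3.2.** *For every $k\ge0$,*

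$$\|z_k-z^*\|\le r_k\qquad\text{and}\qquad\|a_{1,k}+a_{2,k}\|<4M\sqrt n.\tag{3.3}$$

*Proof.* Each rounding changes a component by at most $\frac12$, so $\|z_{k+1}-G(z_k)\|\le h_k\sqrt n=r_k/(2M)$. The first inequality holds for $k=0$ by Lemma 3.1. If it holds for $k$, then (3.1) gives

$$\|z_{k+1}-z^*\|\le\frac{r_k}{2M}+\Big(1-\frac1M\Big)r_k=r_{k+1}.$$

The second inequality follows from the first, since $\|a_{1,k}+a_{2,k}\|=\|z_{k+1}-z_k\|/h_k<2r_k/h_k=4M\sqrt n$. ∎

### The Messages

Let $q=\lceil8M\sqrt n\,\rceil$, and suppose that both processors know $z_k$. Processor $P_i$ computes $a_{i,k}$ and **sends its $n$ components modulo $q$**. Both processors then know $a_{1,k}+a_{2,k}$ modulo $q$. By (3.3), every component of this sum lies strictly between $-q/2$ and $q/2$. They therefore know the sum exactly, and hence $z_{k+1}$.

After

$$N=\big\lceil2M\ln(1+4MLn/\varepsilon)\big\rceil\tag{3.4}$$

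stages, $P_1$ outputs $x=[z_N]_+$. Since $\|x-x^*\|\le\|z_N-z^*\|\le r_N$, the bound (1.2) shows that the error in $f_1+f_2$ is

$$2\big(f(x)-f(x^*)\big)\le2ML\sqrt n\;r_N\le4MLn\,e^{-N/(2M)}\le\varepsilon.$$

Each processor sends $n\lceil\log q\rceil$ bits per stage. This establishes the theorem of Tsitsiklis and Luo, in the following explicit form.

**Proposition 3.3.** *With $N$ as in* (3.4) *and $q=\lceil8M\sqrt n\,\rceil$,*

$$C(\mathcal F;\varepsilon)\le2nN\lceil\log q\rceil.$$

*In particular, for fixed $M$ and $L$, $C(\mathcal F;\varepsilon)=O\big(n\log n\,(\log n+\log(1/\varepsilon))\big)$.*

## IV. A Protocol of Optimal Order for Fixed $M$ and $L$

The residues distinguish all integer points of a cube, whereas (3.3) confines the sum to a ball. This accounts for the extra factor $\log n$, which we can remove without changing the iteration.

**Lemma 4.1.** *The points of $\mathbb Z^n$ can be colored with at most $(50M)^n$ colors so that distinct points at distance at most $8M\sqrt n$ have different colors.*

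*Proof.* Let $B$ be the number of integer vectors of norm at most $8M\sqrt n$. By the Cauchy–Schwarz inequality, the absolute values of the components of such a vector sum to at most $m=\lfloor8Mn\rfloor$. Counting signs and absolute values separately gives

$$B\le2^n\binom{m+n}{n}\le\Big(\frac{2e(m+n)}{n}\Big)^n\le(18eM)^n\le(50M)^n.$$

Enumerate $\mathbb Z^n$ and color its points in order. Each point has $B-1$ others within the stated distance, so one of $B$ colors is always available. ∎

Fix such a coloring in advance. At stage $k$, let $P_i$ send the color of $a_{i,k}$. By (3.3), $P_1$ knows that $a_{2,k}$ lies in the ball of radius $4M\sqrt n$ centered at $-a_{1,k}$. The integer points of this ball have distinct colors, so $P_1$ recovers $a_{2,k}$. In the same way $P_2$ recovers $a_{1,k}$, and both can carry out (3.2). Together with Proposition 2.1, this proves the following.

**Proposition 4.2.** *With $N$ as in* (3.4),

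$$C(\mathcal F;\varepsilon)\le2nN\lceil\log(50M)\rceil.$$

*Consequently, for fixed $M$ and $L$ and all sufficiently large $n/\varepsilon$, $C(\mathcal F;\varepsilon)=\Theta\big(n\log(n/\varepsilon)\big)$.*

## V. Extensions and Remaining Questions

1. The estimates of Sections III and IV concern only the average $f$. Both upper bounds therefore hold for any two continuously differentiable functions whose average belongs to $\mathcal F$. Neither function has to be convex, and their individual gradients need no prescribed bound or Lipschitz constant.

2. The residue protocol extends to $K$ processors that broadcast their messages, provided that the average of their functions belongs to $\mathcal F$. Take $h_k=2\alpha^k/(KM)$, replace the denominator $2h_k$ in (3.2) by $Kh_k$, and sum all $K$ rounded vectors. The rounding error is again at most $r_k/(2M)$, and the sum has norm less than $2KM\sqrt n$. Thus the modulus $\lceil4KM\sqrt n\,\rceil$ and $\lceil2M\ln(1+2KMLn/\varepsilon)\rceil$ stages suffice.

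3. We have not determined the best dependence on $M$. The upper bound of Proposition 4.2 contains a factor of order $M\log(2M)$, while the lower bound does not involve $M$. The method also gives nothing for general Lipschitz convex functions, for which the contraction (3.1) is unavailable.

## References

Alistarh, D., and Korhonen, J. H. (2021), Towards tight communication lower bounds for distributed optimisation, *in* "Advances in Neural Information Processing Systems 34"; arXiv:2010.08222.

Bonawitz, K., Salehi, F., Konečný, J., McMahan, B., and Gruteser, M. (2019), Federated learning with autotuned communication-efficient secure aggregation, arXiv:1912.00131.

Davies, P., Gurunathan, V., Moshrefi, N., Ashkboos, S., and Alistarh, D. (2021), New bounds for distributed mean estimation and variance reduction, *in* "Proceedings, ICLR 2021"; arXiv:2002.09268.

Goldstein, A. A. (1964), Convex programming in Hilbert space, *Bull. Amer. Math. Soc.* **70**, 709–710.

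Körner, J., and Marton, K. (1979), How to encode the modulo-two sum of binary sources, *IEEE Trans. Inform. Theory* **25**, 219–221.

Levitin, E. S., and Polyak, B. T. (1966), Constrained minimization methods, *USSR Comput. Math. Math. Phys.* **6**, No. 5, 1–50.

Lu, Y., and De Sa, C. (2020), Moniqua: Modulo quantized communication in decentralized SGD, *in* "Proceedings, ICML 2020"; arXiv:2002.11787.

Magnússon, S., Shokri-Ghadikolaei, H., and Li, N. (2020), On maintaining linear convergence of distributed learning and optimization under limited communication, *IEEE Trans. Signal Process.* **68**; arXiv:1902.11163.

Robinson, S. M. (1992), Normal maps induced by linear transformations, *Math. Oper. Res.* **17**, 691–714.

Tsitsiklis, J. N., and Luo, Z.-Q. (1987), Communication complexity of convex optimization, *J. Complexity* **3**, 231–243.

Witsenhausen, H. S. (1976), The zero-error side information problem and chromatic numbers, *IEEE Trans. Inform. Theory* **22**, 592–593.
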